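# Undecidability of Context-Free Properties on Linear Recurrence Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almagor, Karimov, Kelmendi, Ouaknine and Worrell showed that prefix-independent ω-regular properties of the sign description of a simple linear recurrence sequence are decidable. We show that "regular" cannot be replaced by "context-free", already at order two. Our properties state that words from a deterministic context-free language occur infinitely often. One fixed property of this form is undecidable when the input is an integer sequence of order two. When the property is the input, the problem is undecidable for every fixed simple sequence of order at most three whose signs are not ultimately periodic. The same construction shows, for every Sturmian word, that it is undecidable whether a given deterministic context-free language contains one of its factors. Finally, we determine the linear loops for which context-free properties over semi-algebraic predicates are decidable.

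## 1 Introduction

A theorem of Semënov [15] allows one to decide whether an effectively almost periodic word belongs to a given ω-regular language. Almagor et al. [1] applied it to the *sign description* $\langle\operatorname{sgn}u_n\rangle_{n\in\mathbb N}$ of a linear recurrence sequence (LRS). They proved two results for *simple* LRS, those without repeated characteristic roots. If the sequence is fixed, all ω-regular properties of its sign description are decidable. If the sequence is part of the input, the prefix-independent ones are decidable.

We ask whether the specification may also use a stack. Consider the loop

$$(x,y)\leftarrow(1,0);\qquad \textbf{while}\ \text{true}\ \textbf{do}\ (x,y)\leftarrow(2x-y,\ x+2y).$$

The successive values of $x$ form the order-two sequence $\operatorname{Re}(2+\mathbf i)^n$. Suppose that positive values trigger procedure calls and negative values trigger returns. To relate a call to its matching return one naturally uses a pushdown automaton. There is reason to hope for decidability. The loop has a single trace, that trace is the coding of a circle rotation, and context-free properties of ultimately periodic traces are decidable.

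We show that decidability fails for properties of a very simple shape. For $K\subseteq\Sigma^+$ put

$$\operatorname{Inf}(K)=(\Sigma^*K)^\omega .$$

This is the set of infinite words in which a word of $K$ starts at infinitely many positions. It is prefix-independent. If $K$ is context-free then $\operatorname{Inf}(K)$ is *ω-context-free*, that is, accepted by a nondeterministic Büchi pushdown automaton. Our first result fixes the property.

**Theorem 1.1.** *There is a deterministic context-free language $K$ for which the following problem is $\Sigma^0_1$-complete: given positive integers $a,b$, does the sign description of the simple order-two LRS $u_n=\operatorname{Re}(a+b\mathbf i)^n$ belong to $\operatorname{Inf}(K)$?*

Our second result fixes the sequence. The *rank* of a simple LRS, defined in Section 2, counts the independent frequencies that govern its sign. It is at most one when the order is at most three, and also when there are exactly two dominant roots and their quotient is not a root of unity.

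**Theorem 1.2.** *Fix a simple LRS of rank at most one, with sign description $\sigma$. If $\sigma$ is ultimately periodic, its membership in a given ω-context-free language is decidable. Otherwise it is $\Sigma^0_1$-complete to determine, given a deterministic context-free language $K$, whether $\sigma\in\operatorname{Inf}(K)$.*

In particular, the loop above has an undecidable model-checking problem. The proofs use nothing about the angle of rotation except that it is an irrational multiple of $\pi$. They therefore apply to all Sturmian words at once.

**Theorem 1.3.** *From a Turing machine one can compute a deterministic pushdown automaton, accepting a language $L\subseteq\{0,1\}^+$, with the following property. If the machine halts, every Sturmian word has a factor in $L$. If it does not halt, no Sturmian word has a factor in $L$.*

Thus one cannot decide whether a deterministic context-free language contains a factor of the Fibonacci word. Aperiodicity alone does not explain this: Section 4 gives an aperiodic, almost periodic word for which the corresponding question is decidable.

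In these theorems it is the language of finite patterns that is deterministic. The automaton for $\operatorname{Inf}(K)$ guesses where a pattern starts. We do not settle the problem for deterministic pushdown automata on infinite words, for one-counter automata, or for fixed sequences of higher rank.

**Related Work.** The closest result is due to Salo [13, Theorem 6], who constructed a minimal $\Pi^0_1$ subshift whose model-checking problem for context-free languages is $\Sigma^0_1$-complete. For regular languages that problem is decidable, by Delvenne, Kůrka and Blondel [7]. Salo's subshift is designed for the reduction. Here the word is prescribed, and Theorem 1.3 gives hardness for every Sturmian subshift.

On the positive side, Karimov et al. [9] removed prefix-independence from [1], given an oracle for the Positivity Problem for simple LRS. Vahanwala [16] decides all ω-regular properties of sign descriptions up to order four. Sturmian words also admit strong decidability results for finite automata [4] and for first-order logic with addition [8]. Karimov, Nieuwveld and Ouaknine [10] prove undecidability of first-order theories associated with LRS having two dominant roots. Their structures have access to the values of the sequence, whereas our automata see only its signs.

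We borrow several ideas. Renormalisation of the walk $\sum(-1)^{\lfloor n\gamma+\beta\rfloor}$ is classical [2, 11, 12], and Lemma 3.3 is a version of it adapted to first passages. Detecting one-sided errors by following a computation with its inverse is familiar from lossy counter machines [14]. Recording a history in order to undo a computation goes back to Bennett [3]. The new ingredient is Theorem 3.2, which lets an automaton store a number in its position in the input.

**Organisation.** Section 2 contains definitions and a proof sketch. Section 3 proves the central combinatorial theorem. Section 4 is independent of the rest. Theorems 1.1 and 1.3 are proved in Section 5. Section 6 proves Theorem 1.2 and treats semi-algebraic predicates.

## 2 Sign descriptions and waves

A simple LRS is a sequence of rationals $u_n=\sum_i c_i\Lambda_i^n$, where the $c_i$ and the distinct *characteristic roots* $\Lambda_i$ are non-zero algebraic numbers. The roots of largest modulus, and the corresponding terms, are *dominant*.

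Let $P$ be the least common multiple of the orders of the roots of unity among the $\Lambda_i/\Lambda_j$. For every $0\le\ell<P$ such that $\langle u_{nP+\ell}\rangle_n$ is not identically zero, divide the dominant roots of this subsequence by their modulus. The *rank* of $\mathbf u$ is the rank of the multiplicative group generated by all the resulting numbers.

**Proposition 2.1** ([1, Lemma 3.3 and its proof; Proposition 5.3]). *Let $\mathbf u$ be a simple LRS with sign description $\sigma$.*

1. *Each non-zero subsequence $\langle u_{nP+\ell}\rangle_n$ eventually has the same sign as the sum of its dominant terms.*
2. *There is a suffix of $\sigma$ all of whose factors occur infinitely often.*
3. *Given $\mathbf u$ and a finite word $w$, it is decidable whether $w$ occurs infinitely often in $\sigma$.*

By item 2, $\sigma\in\operatorname{Inf}(K)$ if and only if some single word of $K$ occurs infinitely often. By item 3, the problems about $\operatorname{Inf}(K)$ in Theorems 1.1 and 1.2 therefore belong to $\Sigma^0_1$.

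Membership of a given ultimately periodic word in an ω-context-free language reduces, by a product construction, to emptiness for Büchi pushdown automata. This is decidable [5]. So only the hardness assertions remain to be proved.

### 2.1 Sturmian words

A binary word $y$ is *Sturmian*, of *slope* $\gamma$, if

$$y_n=\lfloor(n+1)\gamma+\beta\rfloor-\lfloor n\gamma+\beta\rfloor\qquad(n\in\mathbb N)$$

for an irrational $\gamma\in(0,1)$ and a real $\beta$, or if the same holds with ceilings. The class is closed under taking suffixes and exchanging the letters, so we use the term over any two-letter alphabet.

**Lemma 2.2.** *Let $a$ be a letter of a Sturmian word. There is $m\ge0$ such that, from some point on, consecutive occurrences of $a$ are separated by $m$ or $m+1$ other letters, and the word recording which case holds is Sturmian. If $a=1$ and the slope is $\gamma$, then $m+1=\lfloor1/\gamma\rfloor$.*

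*Proof.* We may assume that $a=1$ and, after passing to a suffix, that $n\gamma+\beta$ is never an integer. The letter $1$ then occurs at the positions $\lfloor(j-\beta)/\gamma\rfloor$, for integers $j>\beta$. Subtracting $\lfloor1/\gamma\rfloor$ from their successive differences gives a Sturmian word of slope $1/\gamma-\lfloor1/\gamma\rfloor$. ∎

For a word $w$ over $\{+,-\}$, let $\overline w$ be obtained by exchanging the two signs. The *word of changes* of $w$ has $1$ at position $n$ if $w_n\ne w_{n+1}$, and $0$ otherwise.

**Definition 2.3 (Wave).** A *wave* of slope $\gamma$ is a word in $\{+,-\}^\omega$ whose word of changes is Sturmian of slope $\gamma$.

If $s$ is a wave, so is $\overline s$. A wave codes the rotation by $\gamma$ on $\mathbb R/2\mathbb Z$ with respect to two half-open semicircles. The points that produce a given factor form a non-empty finite union of half-open arcs. Since orbits are dense, *every factor of a wave occurs infinitely often*. By Lemma 2.2, a run of equal signs that is delimited on both sides has length $\lfloor1/\gamma\rfloor$ or $\lfloor1/\gamma\rfloor+1$.

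**Example 2.4.** Let $0<\varphi<\pi$ with $\varphi/\pi$ irrational. The sign of $\cos n\varphi$ is $(-1)^{\lfloor n\varphi/\pi+1/2\rfloor}$. Its sign description is therefore a wave of slope $\varphi/\pi$.

### 2.2 Proof Sketch

A single register that can be multiplied by rational constants suffices for universal computation. A pushdown automaton can hold the register in unary, but to multiply it the automaton must first put it somewhere else. We read the wave as a walk, with $+$ going up and $-$ going down. The automaton stores $c$ by following the walk until it has descended by $c$. It retrieves the number by counting new maxima until it sees a *signal*, an event recognisable modulo $5$.

(**a**) After a descent by $c$, a signal never appears within fewer than $c$ new maxima. So the retrieved number can only be too large.

(**b**) Every wave has arbitrarily long stretches on which the signals arrive with bounded delay. On these stretches, rounding recovers the number exactly.

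(**c**) The automaton records its multiplications beneath the register. When the simulated program halts, it undoes them. All errors have the same direction, so the initial value reappears only if there were none.

## 3 Signals in waves

The *height* of $w\in\{+,-\}^*$ is $|w|_+-|w|_-$. A *step* is a word of height $1$ whose proper prefixes have height at most $0$. The *depth* of a step is the absolute value of the least height of a prefix. Every step ends with $+$, and every step of positive depth begins with $-$.

An *ascent* is a product of steps, or equivalently a word higher than all its proper prefixes. Its factorisation into steps is unique, since the $l$-th step ends where height $l$ is first reached. A *rise* is a non-empty ascent with no prefix of negative height.

Let $\nu(w)$ be the number of maximal runs of $-$ in $w$, and put

$$v(w)=(|w|,\,2\nu(w))\in\mathbb Z^2 .$$

**Definition 3.1 (Signal).** Seven consecutive steps form a *signal* if their vectors $v$ are congruent modulo $5$ to

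$$p,\ q,\ q,\ p,\ q,\ q,\ p$$

for some $p,q$ with $\det(p,q)\equiv\pm2\pmod5$.

This section is devoted to the following theorem.

**Theorem 3.2.** *Let $s$ be a wave.*

1. *Let $C$ and $D$ be ascents of heights $c$ and $n$, where the last seven steps of $D$ form a signal. If $C\overline D$ or $\overline CD$ occurs in $s$, then $n\ge c$.*
2. *For all $N,h\ge1$ there are steps $W_1,\dots,W_N$, each of depth at least $h$, such that $W_1\cdots W_N$ occurs in $s$ and any nine consecutive $W_l$ contain a signal.*

### 3.1 A hierarchy of rises

**Lemma 3.3.** *Let $s$ be a wave. There are rises $A_k$, of heights $h_0<h_1<\cdots$, and steps $U_k$, with $A_0=+^{h_0}$ and $U_0=+$, such that the following hold for every $k\ge0$. We put $h_{-1}=0$.*

1. *A suffix of $s$ has the form $X_1\overline{X_2}X_3\overline{X_4}\cdots$, where $X_1,X_2,\dots$ is a Sturmian sequence over $\{A_k,\ A_kU_k\}$.*
2. *The step $U_k$ has depth $h_{k-1}$, and every step of $A_k$ has depth at most $h_{k-1}$. In particular, $A_kU_k$ is a rise.*
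3. *There are $i,r\ge0$ and $j\in\{i,i+1\}$ with $j\ge1$, all depending on $k$, such that*
$$U_{k+1}=(\overline{A_k}A_k)^jU_k,\qquad A_{k+1}=A_kV_kU_{k+1}^{\,r},$$
*where $V_k=(\overline{A_k}A_k)^iU_k$ is a step.*

*Proof.* For $k=0$, item 1 is Lemma 2.2 applied to the word of changes, and item 2 is clear.

Assume items 1 and 2 for $k$, and write $A=A_k$ and $B=A_kU_k$. By Lemma 2.2, the number of terms $A$ between consecutive terms $B$ eventually takes two consecutive values. Write the even value as $2i$ and the odd one as $2j-1$. Then $j\in\{i,i+1\}$ and $j\ge1$. Define $V_k$ and $U_{k+1}$ as in item 3.

Cut the word after every block $B$ or $\overline B$. The piece following a block $B$ is one of

$$(\overline AA)^i\,\overline B=\overline{AV_k},\qquad (\overline AA)^{j-1}\overline AB=U_{k+1}.$$

Call these *even* and *odd*, respectively. The pieces following $\overline B$ are their negations. Thus an even piece reverses the orientation and an odd piece preserves it.

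The sequence of parities is Sturmian. By Lemma 2.2 again, consecutive even pieces are eventually separated by $r$ or $r+1$ odd pieces, in a Sturmian pattern. Group each even piece with the odd pieces that follow it. Up to alternating negation, the groups are $AV_kU_{k+1}^r$ and $AV_kU_{k+1}^{r+1}$. This gives item 1 for $k+1$.

The word $\overline AA$ has height $0$, and the heights of its prefixes range from $-h_k$ to $0$. Hence $V_k$ is a step of depth at most $h_k$, and $U_{k+1}$ is a step of depth exactly $h_k$. It follows that $A_{k+1}$ is a rise of height $h_k+1+r$ and that item 2 holds for $k+1$. ∎

### 3.2 A determinant identity

If $w$ ends with $+$, then $v(ww')=v(w)+v(w')$. A rise $A$ begins and ends with $+$, so $\nu(\overline AA)=2\nu(A)+1$. With $e=(0,1)$, this gives

$$v(\overline AA)=2\,(v(A)+e).\tag{1}$$

**Lemma 3.4.** *If $CW$ is a prefix of $A_kU_k$, where $C$ is an ascent and $W$ is a step, then $\det(v(C)+e,\ v(W))=\pm1$.*

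*Proof.* For $k=0$ the two vectors are $(|C|,1)$ and $(1,0)$. Assume the claim for $k$, and put $a=v(A_k)+e$ and $u=v(U_k)$. Then $\det(a,u)=\pm1$. By (1),

$$v(V_k)=u+2ia,\qquad v(U_{k+1})=u+2ja .$$

Consider the steps of $A_{k+1}U_{k+1}=A_kV_kU_{k+1}^{r+1}$. Those of $A_k$ are covered by the induction hypothesis. For $V_k$, the determinant is $\det(a,u+2ia)=\det(a,u)$. For each copy of $U_{k+1}$, it is

$$\det\big((2i+1)a+u,\ 2ja+u\big)=(2i+1-2j)\det(a,u)=\pm1 .\qquad∎$$

### 3.3 The proof of Theorem 3.2(1)

Since $\overline s$ is also a wave, it suffices to treat $C\overline D$. Suppose that $n<c$. Choose $k\ge0$ with

$$h_{k-1}<c\le h_k ,$$

and put $h=h_{k-1}$. As factors recur, we may take an occurrence of $C\overline D$ that begins after $X_1$ in the level-$k$ factorisation of Lemma 3.3.

By a *position* we mean a gap between letters. Its *altitude* is the height of the preceding prefix, up to a common additive constant. Let $S$ and $Q$ be the positions where $C$ starts and ends. Then $Q$ is strictly higher than every position in $[S,Q)$. Lemma 3.3(2) also gives:

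$(*)$ Within a block $X_i$, no position is more than $h$ below an earlier one. Within a block $\overline{X_i}$, no position is more than $h$ above an earlier one.

*Locating $Q$.* Suppose that the last letter of $C$ lies in a block $\overline{X_i}$. Since $c>h$, $(*)$ shows that $S$ precedes this block. The initial position of the block then lies in $[S,Q)$. It is at least as high as $Q$, because $X_i$ is a rise. This is a contradiction.

So the last letter of $C$ lies in a block $X_i$ with $i\ge3$ odd. Let this block start at altitude $0$, and let $t$ be the altitude of $Q$. Any position of $X_i$ before $S$ is at most $h<c$ above $S$. Hence $Q$ is higher than all earlier positions of $X_i$, so it is the end of the $t$-th step of $X_i$.

Moreover, $t\ge c$. Indeed, if $S$ lies in $\overline{X_{i-1}}X_i$, its altitude is non-negative. Otherwise $[S,Q)$ contains the initial position of $\overline{X_{i-1}}$, whose altitude is at least $h_k\ge c$.

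By Lemma 3.3(3), or directly if $k=0$, every step of $A_kU_k$ with index at least $h+2$ equals $U_k$. Since $t\ge h+1$, the text after $Q$ begins with

$$U_k^{\,d}\ \overline{A_k},\qquad\text{where } t+d\le h_k+1 .$$

From $n<c\le t$ we obtain $n+d\le h_k$.

*The steps of $D$.* Call them $D_1,\dots,D_n$. The word $\overline{D_l}$ ends at the first position after $Q$ that has altitude $t-l$. We claim that there is $m$ such that, for $1\le l\le n$,

$$D_l\text{ is the }l\text{-th step of }A_k\ \text{ if }l\le m,\qquad D_l=U_k\ \text{ if }l\ge m+2 .\tag{2}$$

If $d=0$, take $m=n$. If $d\ge1$, take $m=h$. The first half of (2) is then vacuous for $k=0$. For $k\ge1$ it holds because $U_k$ begins with $\overline{A_{k-1}}$ and $A_k$ begins with $A_{k-1}$.

For the second half, the walk along $U_k^d$ stays at altitude at least $t-h$ and ends at altitude $t+d$. So for $h<l\le n$, altitude $t-l$ is first reached after the first $l+d$ negated steps of $\overline{A_k}$. These steps exist because $l+d\le h_k$. For $l\ge h+2$, the word $D_l$ is therefore the $(l+d)$-th step of $A_k$, which is $U_k$. This proves (2).

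*Excluding the signal.* The last two steps of a signal are different, so (2) gives $n-1\le m+1$. Hence $D_1\cdots D_{n-3}$ is a prefix of $A_k$. Its last four steps have vectors congruent to $p,q,q,p$. Put $z=v(D_1\cdots D_{n-7})+e$. By Lemma 3.4, each of

$$\det(z,p)\qquad\text{and}\qquad\det(z+p+2q,\ p)$$

is $\pm1$ modulo $5$. Their difference is thus $0$ or $\pm2$ modulo $5$. But it equals $2\det(q,p)\equiv\pm4$, a contradiction. ∎

### 3.4 The proof of Theorem 3.2(2)

The word $T_k=\overline{A_k}A_kU_k$ is a step of depth $h_k$. By (1) and Lemma 3.4,

$$\det(v(U_k),v(T_k))=\pm2 .$$

Choose an infinite set $I$ of positive indices on which the residues of $v(U_k)$ and $v(T_k)$ modulo $5$ are constant.

By Lemma 3.3(3), $U_k$ is a suffix of both $U_{k+1}$ and $A_{k+1}$. In particular, it occurs in $s$. We claim that for $k\ge1$,

$$U_{k-1}U_k\ \text{ and }\ U_{k-1}T_k\ \text{ are suffixes of }U_{k+2}.\tag{3}$$

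The word $U_{k+1}$ ends with $A_kU_k$, and hence with $U_{k-1}U_k$. This proves the first assertion. For the second, let $j$ be as in Lemma 3.3(3). If $j\ge2$, then $U_{k+1}$ ends with $A_kT_k$, and hence with $U_{k-1}T_k$. If $j=1$, then $T_k=U_{k+1}$. In that case $U_{k+2}$ ends with $U_kU_{k+1}$, and hence with $U_{k-1}T_k$.

Now pick $k_1,\dots,k_N\in I$ with $h_{k_1-1}\ge h$ and $k_{l+1}\ge k_l+3$. Put $W_l=U_{k_l}$ if $3\mid l$, and $W_l=T_{k_l}$ otherwise. These steps have depth at least $h$, and any nine consecutive ones contain a signal.

By (3), $W_1$ is a suffix of $U_{k_1+2}$. If $W_1\cdots W_l$ is a suffix of $U_{k_l+2}$, it is also a suffix of $U_{k_{l+1}-1}$. Then (3) shows that $W_1\cdots W_{l+1}$ is a suffix of $U_{k_{l+1}+2}$. By induction, $W_1\cdots W_N$ occurs in $s$. ∎

## 4 An aperiodic word with decidable context-free patterns

The following example shows that undecidability requires some structure beyond aperiodicity.

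**Proposition 4.1.** *There is a computable word $w\in\{0,1\}^\omega$, not ultimately periodic, in which every factor recurs with bounded gaps, such that it is decidable whether a given context-free language contains a factor of $w$.*

*Proof.* Enumerate the context-free grammars, and let $K_n$ be the language of the $n$-th one. Start with $x_0=0$ and $y_0=1$. At stage $n$, test whether $K_n$ contains a factor of some word of $\{x_n,y_n\}^*$. This is decidable, since those factors form a regular language. If so, find $z_n\in\{x_n,y_n\}^*$ with a factor in $K_n$. Otherwise let $z_n$ be empty. Put

$$x_{n+1}=x_ny_nz_nx_n,\qquad y_{n+1}=x_ny_nz_ny_n .$$

The limit $w$ of the $x_n$ belongs to $\{x_n,y_n\}^\omega$ for every $n$. Hence $x_n$, $y_n$ and $z_n$ all recur with bounded gaps, and $w$ has a factor in $K_n$ exactly when the test at stage $n$ succeeds. The words $x_n$ and $y_n$ become arbitrarily long and differ only in their last letter. As both recur, $w$ is not ultimately periodic. ∎

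## 5 Undecidability of context-free properties

A *FRACTRAN program* is a finite list of positive rationals. It acts on a positive integer $x$ by repeatedly replacing $x$ with $fx$, where $f$ is the first entry for which $fx$ is an integer. It halts when there is no such entry. Conway [6] showed that these programs simulate register machines. We can therefore fix a program $F$ for which $\{x\ge1: F\text{ halts on }x\}$ is $\Sigma^0_1$-complete.

### 5.1 Multiplying the register

From bottom to top, the stack of our deterministic automaton holds a bottom marker, a *history* consisting of entries of $F$, and a *register* $x$ written in unary. The finite control keeps $x$ modulo the product of all numerators and denominators in $F$.

The automaton can read one step of its input and leave the stack as it found it. On $-$ it pushes an auxiliary symbol. On $+$ it pops that symbol if it is on top, and otherwise declares the step finished. Meanwhile the finite control computes the vector of the step modulo $5$. Negated steps are read symmetrically.

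Let $g=a/b$ be in lowest terms, with $b\mid x$. The routine $\mathsf{mult}(g)$ is as follows.

1. While the register is non-zero, subtract $b$ from it and read $11a$ negated steps.
2. Read steps until, for the first time, the last seven read in this phase form a signal. Add one to the register after every eleventh step.
3. Read one more step.

Between phases 1 and 2 the register is empty, so the top of the history can be inspected and changed.

**Lemma 5.1.** *Suppose that $\mathsf{mult}(g)$ is run on a wave, with initial register $x\ge1$.*

1. *If it terminates, the new register is at least $gx$.*
2. *Suppose that the unread input begins with steps $W_1,\dots,W_{11}$ of depth at least $11gx$, any nine consecutive of which contain a signal. Then the routine terminates at the end of one of these steps, with register exactly $gx$.*

*Proof.* Put $c=11gx$. Phase 1 reads $\overline C$, for an ascent $C$ of height $c$. Phase 2 reads an ascent, of some height $n$, that ends with a signal. The new register is $\lfloor n/11\rfloor$, and $n\ge c$ by Theorem 3.2(1). This proves item 1.

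In item 2, the depth assumption gives $W_1=\overline CC'$. As $W_1$ is a step, $C'$ is an ascent of height $c+1$. So phase 1 is followed by the $c+1$ steps of $C'$ and then by $W_2,W_3,\dots$. A signal is complete by the end of $W_{10}$, and hence $c\le n\le c+10$. Thus $\lfloor n/11\rfloor=gx$. Phases 2 and 3 together read between $c+1$ and $c+11$ steps, so they finish at the end of one of $W_1,\dots,W_{11}$. ∎

### 5.2 Description of the automaton

Starting from an empty history and a positive register, the *simulation* has two parts.

*Forward.* While some entry of $F$ gives an integer product with the register, take the first such entry $f$. Run $\mathsf{mult}(f)$, pushing $f$ onto the history while the register is empty.

*Backward.* Run $\mathsf{mult}(1)$, inspecting the history while the register is empty. If the history is empty, the simulation ends with this call. Otherwise pop its top entry $f$ into the finite control. After the call, reject if the register times $1/f$ is not an integer. If it is an integer, run $\mathsf{mult}(1/f)$ and repeat the backward part.

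**Lemma 5.2.** *Let $s$ be a wave and $x\ge1$.*

1. *If the simulation, run on a factor of $s$, starts and ends with register $x$, then $F$ halts on $x$.*
2. *If $F$ halts on $x$, then $s$ has a factor $W_1\cdots W_M$, made of steps of positive depth, with the following property. Started after $W_1$ with register $x$, the simulation reads exactly $W_2\cdots W_{M-1}$ and ends with register $x$.*

*Proof.* For item 1, let $g_1,\dots,g_R$ be the multipliers used and $x_0,\dots,x_R$ the successive register values. Each forward multiplier is matched by its inverse, so $g_1\cdots g_R=1$. Lemma 5.1(1) gives $x_l\ge g_lx_{l-1}>0$. Since $x_R=x_0$, equality holds for every $l$. The forward part was therefore the true run of $F$ on $x$, and it ended.

For item 2, suppose that $F$ halts after $T$ multiplications and that its largest value is $x_{\max}$. Apply Theorem 3.2(2) with $h=11x_{\max}$ and $N=11(3T+1)+2$. By induction using Lemma 5.1(2), every call is exact, consumes at most eleven of the $W_l$, and ends at a boundary between two of them. There are $3T+1$ calls, so at least one step remains unread. ∎

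### 5.3 The proofs of Theorems 1.1 and 1.3

*Proof of Theorem 1.1.* Let $K$ be accepted by the following deterministic pushdown automaton.

1. Read $-$ and then a maximal run $+^m$. Set the register to $\lfloor m/2\rfloor$, rejecting if this is zero. The letter that reveals the end of the run is kept in the finite control as the first letter of the next stage.
2. Run the simulation.
3. Read a word $-^{m'}+$, and accept if the register equals $\lfloor m'/2\rfloor$.

The simulation ends by reading $+$, so on an accepted word both measured runs are delimited on both sides. Consider a wave whose slope $\gamma$ satisfies $\lfloor1/\gamma\rfloor=2x$. Such runs have length $2x$ or $2x+1$, so both measurements give $x$.

If the wave has a factor in $K$, then $F$ halts on $x$ by Lemma 5.2(1). Conversely, suppose that $F$ halts on $x$, and take the factor from Lemma 5.2(2). Each of its steps begins with $-$ and ends with $+$. So the automaton accepts the word that extends from the last $-$ of $W_1$ to the first $+$ of $W_M$. Since factors recur, the wave belongs to $\operatorname{Inf}(K)$ exactly when $F$ halts on $x$.

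Given $x\ge1$, search for positive integers $a,b$ such that $\varphi=\arg(a+b\mathbf i)$ satisfies

$$2x<\pi/\varphi<2x+1 .$$

If $\varphi/\pi$ were rational, then $e^{2\mathbf i\varphi}$ would be a root of unity in $\mathbb Q(\mathbf i)$. This forces $\varphi=\pi/4$, which the inequalities exclude. By Example 2.4, the sign description of $\operatorname{Re}(a+b\mathbf i)^n$ is a wave of slope $\varphi/\pi$. This completes the reduction. ∎

*Proof of Theorem 1.3.* Compute $x$ such that the given machine halts if and only if $F$ halts on $x$. For $z\in\{0,1\}^*$, let $\hat z$ be the sign word that begins with $-$ and has $z$ as its word of changes. Let $L$ consist of those $z$ for which the simulation, started with register $x$, reads exactly $\hat z$ and ends with register $x$. The finite control can produce $\hat z$ while reading $z$, so $L$ is deterministic context-free.

If $z\in L$ occurs in a Sturmian word, then $\hat z$ occurs in one of the two waves with that word of changes. By Lemma 5.2(1), $F$ halts on $x$. Conversely, suppose that $F$ halts on $x$. By Lemma 5.2(2), every wave has a factor, beginning with $-$, on which the simulation succeeds. The word of changes of this factor belongs to $L$. ∎

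## 6 Extensions

### 6.1 Sequences of rank one

To prove Theorem 1.2, we extract a Sturmian word from the sign description.

**Lemma 6.1.** *Let $\sigma$ be the sign description of a simple LRS of rank at most one, and suppose that $\sigma$ is not ultimately periodic. There are $N$ and a map $\Phi:\{-,0,+\}^N\to\{0,1,\varepsilon\}$, where $\varepsilon$ is the empty word, such that for all sufficiently large $n$ the word*

$$\Phi(\sigma_n\cdots\sigma_{n+N-1})\ \Phi(\sigma_{n+1}\cdots\sigma_{n+N})\cdots$$

*is Sturmian.*

*Proof.* Replace $P$ by a multiple, so that the group in the definition of rank becomes torsion-free. By Proposition 2.1(1) this group is non-trivial, since $\sigma$ is not ultimately periodic. It is therefore generated by $e^{2\pi\mathbf i\alpha}$ for an irrational $\alpha$. For large $n$,

$$\sigma_{nP+\ell}=\operatorname{sgn}f_\ell(n\alpha),$$

where each $f_\ell$ is a real trigonometric polynomial on $\mathbb R/\mathbb Z$.

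Put $G=\mathbb Z/P\mathbb Z\times\mathbb R/\mathbb Z$ and $\tau=(1,\alpha/P)$. The set $\mathbb N\tau$ is dense in $G$. For $0\le\ell<P$, define $g(\ell,y)=\operatorname{sgn}f_\ell(y-\ell\alpha/P)$. Modify $g$ at finitely many points to make it a right-continuous step function. The orbit visits each point at most once, so $\sigma_n=g(n\tau)$ for all large $n$.

The function $g$ has a discontinuity, as otherwise $\sigma$ would be ultimately periodic. The translations preserving $g$ permute its finitely many discontinuities, so they form a finite group. Pass to the quotient by this group, keeping the notation. Now $G$ consists of $P$ circles permuted cyclically by $\tau$, and $P\tau$ rotates each circle by an irrational $\alpha\in(0,1)$. No non-zero translation preserves $g$.

Let $y\ne y'$ in $G$. The step functions $g(\cdot+y)$ and $g(\cdot+y')$ take different constant values on some open arc, and that arc contains a point $m\tau$ with $m\in\mathbb N$. Hence $g(\cdot+m\tau)$ takes different constant values near $y$ and near $y'$. Call $(g(y+m\tau))_{0\le m<N}$ the *$N$-name* of $y$. By compactness, for every $\delta>0$ there is $N>P$ such that points with the same $N$-name lie on the same circle, at distance less than $\delta$.

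Let $b$ be a discontinuity of $g$, and let $J$ be the arc $[b-\alpha,b)$ on its circle. Choose $\delta$ so that $g$ takes different constant values on $(b-\delta,b)$ and on $[b,b+\delta)$. If $y\in J$ and $y'\notin J$ are at distance less than $\delta$, they are separated by $b$ or by $b-\alpha$. Then $g(y)\ne g(y')$ or $g(y+P\tau)\ne g(y'+P\tau)$. So the $N$-name of a point determines both its circle and whether it lies in $J$.

Let $\Phi$ be $1$ on names of points of $J$, $0$ on names of the other points of that circle, and $\varepsilon$ elsewhere. The output records the visits of a rotation by $\alpha$ to a half-open arc of length $\alpha$, so it is Sturmian. ∎

*Proof of Theorem 1.2.* Only hardness remains. Take $L$ from Theorem 1.3 and $\Phi$ from Lemma 6.1. Let $K$ consist of the finite words that yield a word of $L$ when $\Phi$ is applied to their successive windows of length $N$. The current window fits in the finite control, so $K$ is deterministic context-free.

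If a word of $K$ occurs sufficiently late in $\sigma$, then a Sturmian word has a factor in $L$, and the machine halts. If the machine halts, a word of $L$ occurs infinitely often in the Sturmian word of Lemma 6.1, and hence $\sigma\in\operatorname{Inf}(K)$. ∎

### 6.2 Semi-algebraic predicates

When the predicates may be chosen, neither simplicity nor a bound on the rank is needed. Consider the loop $\mathbf v\leftarrow M\mathbf v$, where $M\in\mathbb Q^{d\times d}$ and the initial vector is $\mathbf v_0\in\mathbb Q^d$. Following [1, Section 6.2], its *zone description* with respect to finitely many semi-algebraic sets records, at time $n$, which of them contain $M^n\mathbf v_0$. Let $E$ be the linear span of the orbit.

**Theorem 6.2.** *Fix $M$ and $\mathbf v_0$.*

1. *Suppose that every non-zero eigenvalue of $M|_E$ has argument in $\pi\mathbb Q$. Then it is decidable, given semi-algebraic sets and an ω-context-free language, whether the zone description belongs to the language.*
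2. *Otherwise there is a single half-space, with algebraic coefficients, for which it is undecidable whether the zone description belongs to $\operatorname{Inf}(K)$, given a deterministic context-free language $K$.*

*Proof.* In case 1, choose $P\ge1$ such that all eigenvalues of $M^P|_E$ are non-negative reals. By quantifier elimination, the zone description is determined by the signs of finitely many integer polynomials $f$ along the orbit. For $\ell<P$ and $n\ge d$, the number $f(M^{nP+\ell}\mathbf v_0)$ is a computable finite sum of terms $c\,n^m\rho^n$, with $c$ real algebraic and $\rho$ positive algebraic. Such a sum either vanishes identically or, from a computable index, has the sign of its fastest-growing term. The zone description is thus effectively ultimately periodic, and membership is decidable.

In case 2, take an eigenvalue $\Lambda$ of $M|_E$ whose argument $\varphi\in(0,\pi)$ is not in $\pi\mathbb Q$. There is a linear form $\xi$ with algebraic coefficients, non-zero on $E$, such that $\xi(M\mathbf v)=\Lambda\xi(\mathbf v)$ for $\mathbf v\in E$. The orbit spans $E$, so $\xi(\mathbf v_0)\ne0$, and we may assume that $\xi(\mathbf v_0)=1$. Then

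$$\operatorname{Re}\xi(M^n\mathbf v_0)=|\Lambda|^n\cos n\varphi .$$

The zone description for the half-space $\operatorname{Re}\xi>0$ is therefore a wave. Let $K$ consist of the sign words whose word of changes lies in the language $L$ of Theorem 1.3. This language is deterministic context-free, and the wave belongs to $\operatorname{Inf}(K)$ exactly when the machine halts. ∎
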